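# Menu Effects Without Edges Between Options in Decision-Making Attractor Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a combinatorial threshold-linear network (CTLN) on a directed acyclic graph (DAG), the sinks encode the available decisions. Sadiq proposed three measures of the bias towards a sink: the volume of its basin of attraction, the volume of that basin near a saddle point, and the fate of the balanced state trajectory. Suppose that each option is a fixed DAG with one sink and that a menu is the disjoint union of the options on offer. Options then interact only through uniform inhibition. How can the bias depend on the menu?

For any finite set of options and any legal parameters, we construct graphs of maximum path length 2 whose balanced state trajectories realize any prescribed choice function. The basin volumes of the same graphs approximate any prescribed stochastic choice rule. The choice function persists when the weight parameters $\varepsilon,\delta$ are scaled down together, which eventually makes the balanced states nonnegative; the volume statement concerns the unscaled parameters. With three or more options, path length 1 does not give every choice function. Bias near the saddle point behaves differently: we compute it exactly and find a random utility model. Finally, adding enough isolated neurons to a DAG with an edge makes the balanced state trajectory select the sink with the most longest paths, when that sink is unique.

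## 1 Introduction

A diner who prefers fish to pasta is not supposed to change her mind on hearing that there is also soup. People do change their minds in such ways, the best known case being the Decoy Effect [2]. Sadiq [1] modeled this effect in an attractor network by adding a decoy neuron with an edge to the option it favors. The relationship between decoy and target is then wired in beforehand. We ask what can happen without such wiring.

**Question:** If each option has its own fixed circuit, and the circuits interact only through uniform inhibition, which patterns of menu dependence can occur?

One might expect each circuit to have a strength, with the strongest circuit on the menu being favored. This turns out to be right for one notion of bias and entirely wrong for two others.

### 1.1 DAG CTLNs and Three Notions of Bias

The CTLN of a directed graph $G$ on $n$ vertices is

$$\frac{dx_i}{dt}=-x_i+\Big[\sum_j W_{ij}x_j+\theta\Big]_+,\qquad W_{ij}=\begin{cases}0&i=j,\\-1+\varepsilon&j\to i,\\-1-\delta&\text{otherwise.}\end{cases}$$

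The parameters are *legal* if $\theta,\delta>0$ and $0<\varepsilon<\delta/(1+\delta)$, and we always assume this. When $G$ is a DAG, the stable fixed points are the points $\theta e_i$ with $i$ a sink [3], and every trajectory converges to a fixed point [4]. Let $\mathcal B_i$ be the basin of $\theta e_i$. The three measures of bias in [1] are as follows.

**H1.** The *fractional volume* $\mathcal F_i=\lim_{B\to\infty}B^{-n}\operatorname{vol}(\mathcal B_i\cap[0,B]^n)$.

**H2.** The *local volume* $\mathcal F_i^{\rm loc}$. This is the fraction occupied by $\mathcal B_i$ in the nonnegative part of a small ball around the fixed point supported on all the sinks.

**H3.** The sink reached by the *balanced state trajectory*, which starts where $Wx+\theta\mathbf 1=0$.

A CTLN is *balanced* if this starting point is nonnegative. As in the numerical work of [1], we also consider H3 for unbalanced networks. Section 2 gives a formulation that applies to every DAG.

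The *localized path polynomial* [1] of a vertex $i$ is $p_i(z)=1+\sum_{\ell\ge1}n^i_\ell z^\ell$, where $n^i_\ell$ counts the paths of length $\ell$ ending at $i$.

### 1.2 Options and Menus

**Definition 1.** An **option** is a DAG with exactly one sink. Given options $G_1,\dots,G_k$, a **menu** is a set $M\subseteq[k]$ with $|M|\ge2$. Its graph $G_M$ is the disjoint union of the $G_i$ with $i\in M$. We call the sink of $G_i$ "sink $i$" and write $\mathcal F(i\mid M)$ and $\mathcal F^{\rm loc}(i\mid M)$ for its volumes in the CTLN of $G_M$.

**Definition 2.** A **choice function** $C$ assigns an element $C(M)\in M$ to each menu. A **stochastic choice rule** $P$ assigns a probability vector $P(\cdot\mid M)$ on $M$ to each menu.

Network models of menu effects commonly use interactions specific to pairs of options [5, 6]. Divisive normalization [7, 8] is closer to our setting, since its options share a single signal. However, dividing all values by a common factor changes the odds between options without changing their order.

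The closest universality result we know is due to Xiao and Jia [9]. Under two geometric conditions on the item features, their circuits of logit units approximate every choice function. Those units have freely chosen real weights, and each source unit evaluates the whole menu. In our setting there are only two synaptic weights, and every synapse between different options has the same one. The form of our main theorem follows results of McGarvey [10] and Saari [11] on arbitrary patterns of voting outcomes.

### 1.3 Summary of Results

**Theorem 1.** *Fix legal parameters $\varepsilon,\delta,\theta$, an integer $k\ge2$ and $\eta>0$. Let $C$ be a choice function and $P$ a stochastic choice rule on $[k]$, and let $E_1,\dots,E_k$ be nonnegative integers. There are options $G_1,\dots,G_k$ of maximum path length 2 such that, for every menu $M$ and all $i,l\in M$:*

1. *$|\mathcal F(i\mid M)-P(i\mid M)|<\eta$.*
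2. *$\mathcal F^{\rm loc}(i\mid M)>\mathcal F^{\rm loc}(l\mid M)$ if and only if $E_i>E_l$.*
3. *For the parameters $(\alpha\varepsilon,\alpha\delta,\theta)$ with any $0<\alpha\le1$, the balanced state trajectory of $G_M$ selects sink $C(M)$. For all sufficiently small $\alpha$, this CTLN is balanced.*

*Moreover, sink $i$ has localized path polynomial $p(z)+E_iz$, with $p$ independent of $i$.*

For example, three options can beat one another in a cycle, the winner of each pair holding 99% of the volume. A decoy holding under 1% can raise another option's share from under 1% to over 98%, although no edge joins them. The graphs we construct are large, and we do not estimate their size.

Section 2 identifies when a DAG CTLN has made its decision. Sections 3 and 4 treat the situations in which bias is consistent. Sections 5–7 construct the options and prove Theorem 1.

#### Major Original Contributions

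- Theorem 1 shows that H1 and H3 impose no consistency across menus, and that the three notions of bias can be set independently.
- Theorem 2 gives an exact formula for H2. For disjoint options it proves the dependence on in-degree that was conjectured and tested numerically in [1, Chapter 5].
- Proposition 1 shows that path length 2 is necessary in part 3 of Theorem 1 when $k\ge3$. Theorem 3 shows that longest paths govern H3 on menus containing many one-vertex options.

## 2 Commitment in DAG CTLNs

Put $q=1+\delta$, $c=\varepsilon+\delta$ and $\gamma=c/q<1$. Rescaling $x$ changes none of the three notions of bias, so we take $\theta=q$.

We work with the inputs $y=Wx+\theta\mathbf 1$, a standard change of variables [12]. Explicitly,

$$y_i=q\Big(1-\sum_jx_j+a_i(x)\Big),\qquad a_i(x)=x_i+\gamma\sum_{j\to i}x_j.\tag{1}$$

They satisfy $y'=-y+W[y]_++\theta\mathbf 1$, that is,

$$y_i'=f(y_i)+c\sum_{j\to i}[y_j]_++v,\qquad v=q(1-S),\qquad S=\sum_j[y_j]_+,\tag{2}$$

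where $f(y)=-y+q[y]_+=\max(\delta y,-y)\ge0$. Different options communicate only through the scalar $v$.

Neuron $i$ is *active* when $y_i>0$. A solution of (2) *selects* sink $i$ if $[y(t)]_+\to\theta e_i$. For a CTLN trajectory this is equivalent to $x(t)\to\theta e_i$. The balanced state trajectory is the solution of (2) with $y(0)=0$.

**Definition 3.** A state is **committed** if $S\ge1$ and no non-sink is active.

The next lemma is a finite-time form of Lienkaemper's convergence theorem [4, Theorem 10.2]. The idea of comparing a neuron with one that it feeds also comes from [4].

**Lemma 1.** *Let $G$ be a DAG and $y$ any solution of (2).*

*(a) The solution is bounded, and there is $t^*\in[0,\infty)$ such that $v>0$ on $[0,t^*)$ and $v<0$ on $(t^*,\infty)$.*

*(b) Committed states stay committed. For all large $t$, we have $S>1$ and $y_j<0$ for every non-sink $j$.*

*(c) If $y(T)$ is committed, then $y$ selects sink $i$ if and only if $y_i(T)>y_l(T)$ for every other sink $l$.*

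*Proof.* (a) An active neuron has $y_i'\le cS+v=q-(1-\varepsilon)S$. Hence $S$ is bounded, and then so is $y$.

When $S=1$, every $y_i'$ is nonnegative, and it is positive for active neurons. So $S$ can only cross 1 upwards. If $S<1$ for all time, every $y_i$ increases and $y$ converges to an equilibrium at which all three terms of (2) are nonnegative. They must then vanish, giving both $y=0$ and $S=1$, which is impossible.

(b) Solving (2) on the negative half-line gives the following fact.

> $(*)$ If $T\ge t^*$, $y_j(T)\le0$, and no in-neighbor of $j$ is active after $T$, then $y_j<0$ on $(T,\infty)$.

Applying $(*)$ along a topological order shows that committed states stay committed.

For the second claim we induct along the same order. Let $j$ be a non-sink whose in-neighbors are inactive after $T\ge t^*$. By $(*)$, it suffices to rule out $y_j>0$ on all of $[T,\infty)$. In that case choose an edge $j\to l$. Then

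$$(y_l-y_j)'\ge cy_j-\delta y_j=\varepsilon y_j,$$

so $\int_T^\infty y_j<\infty$. Since $y_j'=\delta y_j+v$ and $v\le 0$, also $\int_T^\infty|v|<\infty$. But $S'\ge\delta-n|v|$ almost everywhere on $[T,\infty)$, which contradicts boundedness.

(c) After $T$, all sinks obey the same scalar equation $y'=f(y)+v$, so their order is preserved. This proves necessity.

Conversely, suppose that $i$ is strictly largest. It stays active because $S\ge1$. If another sink $l$ stayed active forever, $y_i-y_l$ would grow like $e^{\delta t}$. By $(*)$, then, $i$ is eventually the only active neuron. From that time on $y_i'=q-y_i$, so $y_i\to\theta$. ∎

The inequalities in (b) and (c) are strict, so the set of initial states that select a given sink is open.

## 3 Decision-Making Bias Near the Saddle Point

Chapter 5 of [1] computes the stable manifold of the linear system at the saddle point and uses it to approximate the decision boundary. Lemma 1 shows that no approximation is needed.

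**Theorem 2.** *Let $G$ be a DAG with $k\ge2$ sinks. Let $(g_j)$ be independent standard Gaussians indexed by its vertices, and for each sink put $U_i=g_i+\gamma\sum_{j\to i}|g_j|$. For every sufficiently small ball,*

$$\mathcal F^{\rm loc}_i=\mathbb P(U_i>U_l\text{ for every sink }l\ne i).$$

*Proof.* The saddle point $x^*$ equals $q/(kq-\delta)$ on the sinks and 0 elsewhere. At this point $S=kq/(kq-\delta)>1$, and every non-sink has $y_j=q(1-S)<0$. A neighborhood of $x^*$ therefore consists of committed states.

By (1) and Lemma 1(c), a point $x$ in this neighborhood lies in $\mathcal B_i$ exactly when $a_i(x)>a_l(x)$ for all other sinks $l$. The values $a_i(x^*)$ agree across sinks, so this condition depends only on the direction of $x-x^*$. For $x$ uniform in the nonnegative part of a small ball, that direction has the same law as the direction of the vector with entries $g_i$ on sinks and $|g_j|$ on non-sinks. ∎

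**Corollary 1.** *Let $d_i$ be the in-degree of the sink of option $i$. Then $\mathcal F^{\rm loc}(i\mid M)>\mathcal F^{\rm loc}(l\mid M)$ if and only if $d_i>d_l$. Enlarging $M$ never increases $\mathcal F^{\rm loc}(i\mid M)$.*

*Proof.* For disjoint options the $U_i$ are independent and have full support, and the law of $U_i$ depends only on $d_i$. If $d_i>d_l$, then $U_i$ is distributed as an independent copy of $U_l$ plus an independent positive variable. Symmetry gives the first claim, and the second is immediate. ∎

Thus H2 is a random utility model in the sense of [13], and it admits no decoy effect between disconnected options.

## 4 Balanced States as Initial Conditions

In this section and in Section 6 we take $y(0)=0$ and use $\delta t$ as the time variable, still calling it $t$. Put

$$\beta=\varepsilon/\delta\in(0,1),\qquad\omega=1+\beta,\qquad u=v/\delta=(q/\delta)(1-S).$$

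An active neuron then satisfies

$$\dot y_i=y_i+\omega\sum_{j\to i}[y_j]_++u.\tag{3}$$

Define

$$V(t)=\int_0^te^{-s}u(s)\,ds,\qquad Q(t)=\omega\int_0^t[V(s)]_+\,ds.$$

By Lemma 1(a), $V$ increases strictly until $t^*$ and decreases strictly afterwards. Let $t_0\in(t^*,\infty]$ be its first positive zero.

**Lemma 2.** *If a neuron has $d\ge0$ in-neighbors, all of them sources, then its input satisfies $[y]_+=e^t[V+dQ]_+$ for all $t$.*

*Proof.* For a source, $e^tV$ solves (3) and is nonnegative up to $t_0$. Afterwards $V<0$, and $y<0$ by $(*)$.

For $d>0$, the function $e^t(V+dQ)$ solves (3) up to its first positive zero, which comes after $t_0$. After that zero, $V+dQ$ keeps decreasing, and $(*)$ applies again. ∎

If $G$ has an edge, some source is a non-sink, so $t_0<\infty$ by Lemma 1(b).

**Proposition 1.** *If $G$ has maximum path length at most 1, its balanced state trajectory selects sink $i$ if and only if $i$ has strictly the largest in-degree among the sinks.*

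*Proof.* Apply Lemma 2 to the sinks at a committed time. Then $Q>0$ and some sink is active, so Lemma 1(c) gives the result. ∎

Options of maximum path length at most 1 therefore realize only those choice functions that maximize a fixed ranking.

To go further, we use the fact that a large active population pins down the total activity.

**Lemma 3.** *Suppose that all out-degrees are at most $\Delta$, and put $C_0=2(1+2\Delta)$. If at least $R\ge C_0$ neurons are active throughout $(0,t_1)$, then on $[0,t_1]$*

$$-e^{-Rt}\le S-1\le\frac{C_0}R,\qquad u\ge-\frac{C_0}R,\qquad\int_0^t|u|\le\frac{1+C_0t}R.$$

*Proof.* Summing (3) over the active neurons gives $\dot S=J+n_{\rm act}u$ almost everywhere, with $0\le J\le(1+2\Delta)S$ and $n_{\rm act}\ge R$.

Before $t^*$ we have $\dot S\ge Ru\ge R(1-S)$. This gives the lower bound on $S$, and shows that the positive part of $u$ has integral at most $1/R$.

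Let $\bar S=1+\delta C_0/(qR)<2$ be the level at which $u=-C_0/R$. Whenever $\bar S\le S\le2$ we have $\dot S\le0$. Hence $S\le\bar S$ throughout, and the remaining bounds follow. ∎

The simulations in [1, Chapter 4] suggested that longer paths have a greater biasing effect. On a crowded menu they are decisive.

**Theorem 3.** *Let $G$ be a DAG with maximum path length $L\ge1$. Suppose that sink $i$ is the endpoint of strictly more paths of length $L$ than any other sink. For all large $N$, the balanced state trajectory of $G$ together with $N$ isolated vertices selects $i$.*

*Proof.* On $(0,t_0)$ all neurons are active, and iterating (3) gives

$$e^{-t}y_j=V+\sum_{\ell=1}^Ln^j_\ell\,\omega^\ell V_\ell,\qquad V_\ell(t)=\int_0^t\frac{(t-s)^{\ell-1}}{(\ell-1)!}V(s)\,ds.$$

Lemma 3 applies with $R=N$, so $0\le NV\le2e^{-t}$ on $[0,t_0]$. On bounded parts of this interval, the total activity of $G$ is therefore $O(1/N)$. At $t_0$, however, $G$ carries all of $S(t_0)\ge1$. It follows that $t_0\to\infty$, and that $NV(t)\to e^{-t}$ for each $t>0$.

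Dominated convergence now gives $NV_\ell(t_0)\sim t_0^{\ell-1}/(\ell-1)!$. Since $S(t_0)\to1$,

$$y_j(t_0)\to n^j_L\Big/\sum_ln^l_L\qquad(j\in G).$$

Only sinks can have $n^j_L>0$, so the limit is a committed state of $G$ that selects $i$. After $t_0$ the isolated vertices are inactive and $G$ evolves on its own. The result follows because the set of states selecting $i$ is open. ∎

## 5 A Family of Options

Our options are almost identical as seen from their sinks, but contain different numbers of sources. Those numbers shape the shared signal $v$, which thereby identifies the menu. A few *probe* neurons respond to $v$ in a menu-dependent way, and small changes in their in-degrees break the tie between the sinks.

Let $r=2^k-k-1$ be the number of menus. Put $\nu_i=(k+1)^i/R_0$, where the integer $R_0$ is large enough that every $\nu_i<\frac12\min(1,c)$. Write

$$\nu_M=\frac1{|M|}\sum_{i\in M}\nu_i.$$

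These averages are distinct. Indeed, $\nu_M=\nu_{M'}$ gives

$$\sum_i\big(|M'|\mathbf 1_M(i)-|M|\mathbf 1_{M'}(i)\big)(k+1)^i=0.$$

The coefficients are integers in $[-k,k]$, and the first nonzero one would be divisible by $k+1$. So they all vanish, and $M=M'$.

**Definition 4.** Let $R$ be a multiple of $R_0$ and let $K$ be a large integer. The option $G_i$ has one sink, $R$ **main relays**, and $2r+1$ **probes** numbered $0,\dots,2r$. Its sources consist of $\nu_iR$ **blocks** of $K$ vertices, together with $E_i$ extra vertices. Main relays and probes are both called **relays**. The edges are as follows.

- The sink receives an edge from every relay, every extra source, and every source in the first block.
- Each main relay receives edges from all sources in one block. The main relays are divided among the blocks as evenly as possible, in a way independent of $K$.
- Probe $j$ receives edges from the first $K_{ij}=\lfloor\kappa_jK\rfloor+h_{ij}$ sources of the first block, where

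$$h_{ij}=\lfloor b_{ij}K^{1/2}\rfloor\ \ (1\le j\le r),\qquad h_{ij}=\lfloor b_{ij}K^{2/3}\rfloor\ \ (r<j\le2r),\qquad h_{i0}=-\sum_{j\ge1}h_{ij}.$$

The real numbers $\kappa_j$ and $b_{ij}$ will be chosen below. The *upper* probes $1,\dots,r$ have $\kappa_j\in(\frac12,1)$ and will encode $P$. The other, *lower*, probes have $\kappa_j\in(0,\frac12)$ and will encode $C$. For large $K$ we have $0<K_{ij}<K$.

Every block feeds a main relay, so $G_i$ has exactly one sink. All out-degrees are bounded independently of $R$ and $K$. Since $\sum_jh_{ij}=0$, the localized path polynomial of sink $i$ is

$$1+(R+2r+1+K+E_i)\,z+\Big(RK+\sum_j\lfloor\kappa_jK\rfloor\Big)z^2.\tag{4}$$

## 6 Encoding a Choice Function in the Balanced State Trajectory

Fix a menu $M$, and write $m=|M|$ and $\nu=\nu_M$. After $t_0$, the function $Q$ is a constant $Q_\infty>0$.

For $\kappa\in[0,1]$, let $\tau(\kappa)\ge t_0$ be the time at which $V=-\kappa KQ_\infty$. By Lemma 2, a relay of in-degree $\kappa K$ switches off at this time. Put $t_1=\tau(1)$, which is finite by Lemma 1(b).

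### 6.1 Switch-Off Times

Let $\Psi(s)=e^s(e^{\beta s}-1)/\beta$, and let $\psi$ be its inverse on $[0,\infty)$.

**Proposition 2.** *There are numbers $\rho_M>0$, depending only on $\beta$ and $\nu_M$ and distinct for distinct menus, such that*

$$t_1-\tau(\kappa)\to\psi\big(\rho_M(1-\kappa)\big)\qquad\text{as }R,K\to\infty.$$

*The convergence is uniform in $\kappa\in[0,1]$, in the probe in-degrees $0<K_{ij}<K$, and over all legal parameters with $\varepsilon/\delta=\beta$.*

*Proof.* Let $X$, $Y$ and $Z$ be the sums of $[y]_+$ over the sources, main relays and sinks, respectively. The main relays are active on $(0,t_1)$, so Lemma 3 applies there. The sinks receive at least as much input as the main relays, so they are active too. By Lemma 2, the probes have total activity at most $(2r+1)Y/R=O(1/R)$. All error terms below are uniform in the stated sense.

**Step 1: Until the sources switch off.** There are $N_{\rm src}=m\nu RK+\sum_{i\in M}E_i$ sources, and $X=N_{\rm src}e^tV$ on $[0,t_0]$. Put $H=mRKe^tQ$. Then $Y-H=mRX/N_{\rm src}=O(1/K)$, and

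$$\dot H=H+\frac\omega\nu X+o(1),\qquad\dot Z=Z+\omega H+mu+o(1),\qquad X=S-H-Z+o(1).$$

In the second equation we used that the direct input from sources to sinks is $O(KX/N_{\rm src})=O(1/R)$.

By Lemma 3, $(H,Z)$ therefore satisfies

$$\dot H=H+\frac\omega\nu(1-H-Z),\qquad\dot Z=Z+\omega H,\qquad H(0)=Z(0)=0,\tag{5}$$

up to errors that tend to zero in $L^1$ on bounded intervals. By Gronwall's inequality, $(H,Z)$ is uniformly close to the solution of (5) on bounded parts of $[0,t_0]$.

In the triangle $H,Z\ge0$, $H+Z\le1$, the solution of (5) has $\dot H>0$, $\dot Z\ge0$ and $\dot H+\dot Z\ge1$. It thus crosses the line $H+Z=1$ transversally, at a point whose first coordinate we call $H_M>0$.

The true trajectory has $H+Z\le1+o(1)$ on $[0,t_0]$. It has $H+Z\ge1-o(1)$ at $t_0$, where $X=0$ and $S\ge1$. Hence $t_0$ converges to the crossing time, and $Y(t_0)\to H_M$.

**Step 2: $H_M$ identifies the menu.** Along the solution of (5),

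$$\frac{dZ}{dH}=\frac{Z+\omega H}{H+(\omega/\nu)(1-H-Z)}.$$

The right side is smooth on the triangle away from the vertex $(0,1)$, which the orbits avoid. In the interior it is strictly increasing in $\nu$. By the scalar comparison principle, the orbit for a larger $\nu$ lies strictly above the orbit for a smaller one, for all $H>0$ at which both are in the triangle. So $H_M$ is strictly decreasing in $\nu_M$.

**Step 3: Until the relays switch off.** On $[t_0,t_1]$ we have $X=0$, $S=1+O(1/R)$ and $u=O(1/R)$. Hence

$$Y=1-Z+O(1/R),\qquad\dot Z=1+\beta(1-Z)+O(1/R).$$

In particular $t_1-t_0$ is bounded. Integrating backwards from $Y(t_1)=0$ gives

$$Y(t)=\frac{e^{\beta(t_1-t)}-1}\beta+O(1/R).\tag{6}$$

On this interval $e^{-t}Y=mR(V+KQ_\infty)$, so

$$e^{-\tau(\kappa)}Y(\tau(\kappa))=(1-\kappa)e^{-t_0}Y(t_0).$$

Multiplying by $e^{t_1}$ and using (6), we obtain

$$\Psi(t_1-\tau(\kappa))=(1-\kappa)\Psi(t_1-t_0)+O(1/R).$$

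By (6) and Step 1, $\Psi(t_1-t_0)$ tends to $\rho_M:=H_M(1+\beta H_M)^{1/\beta}$. These numbers are distinct by Step 2. Since $\Psi'\ge1$, applying $\psi$ completes the proof. ∎

### 6.2 Choosing the Lower Probes

Fix $\kappa_0=\frac14$ and put $\varphi_M(\kappa)=\psi(\rho_M(1-\kappa_0))-\psi(\rho_M(1-\kappa))$.

**Lemma 4.** *The $r$ functions $\varphi_M$ are linearly independent on $(0,\frac12)$.*

*Proof.* The function $\psi$ is real analytic on a neighborhood of $[0,\infty)$. It grows logarithmically, so it is not a polynomial, and infinitely many of its Taylor coefficients at 0 are nonzero.

A relation $\sum_Mw_M\varphi_M=0$ makes $\sum_Mw_M\psi(\rho_Mx)$ constant on an interval, and hence on $[0,\infty)$. Then $\sum_Mw_M\rho_M^\ell=0$ for infinitely many $\ell$. If some $w_M$ were nonzero, the nonzero term with the largest $\rho_M$ would dominate as $\ell\to\infty$, a contradiction. ∎

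We can therefore choose $\kappa_{r+1},\dots,\kappa_{2r}\in(0,\frac12)$ so that the matrix $(\varphi_M(\kappa_j))$ is invertible. We then choose $b_{ij}$ for $j>r$ so that

$$\sum_{j>r}b_{ij}\,\varphi_M(\kappa_j)=\mathbf 1[C(M)=i]\qquad\text{for all }i\text{ and }M.\tag{7}$$

**Proposition 3.** *With these choices, there is $R_1$ with the following property. Fix $R\ge R_1$ and any values of $\kappa_j,b_{ij}$ for the upper probes. For all large $K$, the balanced state trajectory of $G_M$ selects $C(M)$, for every menu $M$ and all legal parameters with $\varepsilon/\delta=\beta$.*

*Proof.* For real $d\in[0,K]$, let $\Phi(d)=\omega\int_0^{t_1}[V+dQ]_+\,dt$. The sinks are active on $(0,t_1)$, so (3) and Lemma 2 give, for sink $i$,

$$e^{-t_1}y_i(t_1)=V(t_1)+(K+E_i)Q_\infty+R\,\Phi(K)+\sum_{j=0}^{2r}\Phi(K_{ij}).\tag{8}$$

The state at $t_1$ is committed, so these values decide the outcome. For $0<d<K$,

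$$\Phi'(d)=\omega\int_0^{\tau(d/K)}Q\,dt=\omega\int_0^{t_1}Q\,dt-\omega Q_\infty\big(t_1-\tau(d/K)\big).$$

We integrate this from $\lfloor\kappa_jK\rfloor$ to $K_{ij}$ and sum over $j$. The first term cancels, because $\sum_jh_{ij}=0$. After removing the terms of (8) that do not depend on $i$ and dividing by $\omega Q_\infty K^{2/3}$, we are left with the score

$$\frac{E_i}{\omega K^{2/3}}-\frac1{K^{2/3}}\sum_{j=0}^{2r}\int_{\lfloor\kappa_jK\rfloor}^{K_{ij}}\big(t_1-\tau(z/K)\big)\,dz.$$

As $K\to\infty$, the ratio $h_{ij}/K^{2/3}$ tends to $0$ for $1\le j\le r$, to $b_{ij}$ for $j>r$, and to $-\sum_{j'>r}b_{ij'}$ for $j=0$.

Choose $\zeta>0$ with $2\zeta\sum_{j>r}|b_{ij}|<\frac14$ for all $i$. Choose $R_1$ so that the error in Proposition 2 is at most $\zeta$ for every menu whenever $R,K\ge R_1$. For large $K$, the score is then within $\frac13$ of the left side of (7). So sink $C(M)$ has strictly the largest score. ∎

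## 7 Encoding a Stochastic Choice Rule in the Basins of Attraction

We return to the original time variable and to the fixed parameters of Theorem 1.

Let $\xi$ be uniform in $[0,1]^n$. Write $|\xi|=\sum_j\xi_j$, $a_j=a_j(\xi)$ and $a^*=\max_ja_j$, so that $a^*<|\xi|$ almost surely. By (1), no neuron is active at $x=B\xi$ when $B\ge1/(|\xi|-a^*)$. The trajectory from such a point slides down the ray until it reaches the state

$$y_j(0)=-q\,\frac{a^*-a_j}{|\xi|-a^*}.\tag{9}$$

By dominated convergence, $\mathcal F_i$ exists and is the probability that the solution starting from (9) selects $i$.

### 7.1 Which Probes Switch On

Fix $M$ and $R$, and let $K\to\infty$. Again write $m=|M|$ and $\nu=\nu_M$. By the law of large numbers, (9) converges in probability, uniformly over the neurons, to

$$-\frac{c(1-\kappa)}{m\nu R-\gamma}.\tag{10}$$

Here $\kappa=1$ for sinks and main relays, $\kappa=\kappa_j$ for probe $j$, and $\kappa=0$ for sources.

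Deleting the sources of $G_M$ leaves $m$ stars. The *reference solution* $y^\circ$ is the solution of (2) on these stars with initial values (10). Let $v^\circ$ be its shared signal. For $\kappa\in[0,1]$, let $y^\circ_\kappa$ solve $y'=f(y)+v^\circ$ with initial value (10). Each relay of the reference solution follows one of these functions.

**Lemma 5.** *Fix $\kappa\in[0,1)$. For all large $R$, the function $y^\circ_\kappa$ is positive at some time if $c(1-\kappa)<\nu$, and is negative at all times if $c(1-\kappa)>\nu$.*

*Proof.* Until $y^\circ_\kappa$ reaches zero,

$$e^ty^\circ_\kappa(t)=y^\circ_\kappa(0)+\int_0^te^sv^\circ\,ds.$$

By Lemma 1(a), the integral has maximum $\Theta=\int_0^{t^*}e^sv^\circ\,ds$. Thus $y^\circ_\kappa$ becomes positive if $\Theta>|y^\circ_\kappa(0)|$, and stays negative if $\Theta<|y^\circ_\kappa(0)|$. Since $mR\,|y^\circ_\kappa(0)|\to c(1-\kappa)/\nu$, it suffices to show that $mR\,\Theta\to1$.

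On $(0,t^*]$ the main relays and sinks are active, so $S'\ge\delta S+R(1-S)$. Hence $t^*\le\log(R/\delta)/(R-\delta)\to0$. At $t^*$, each main relay has the value

$$w=\int_0^{t^*}e^{\delta(t^*-s)}v^\circ\,ds=(1+o(1))\Theta,$$

and $w\le1/(mR)$. Each probe is at most $w$, and each sink is at most $w+ct^*e^{\delta t^*}$. So $1=S(t^*)=mRw+o(1)$. ∎

List the menus as $M_1,\dots,M_r$ in increasing order of $\nu_M$, and put $\nu_{M_0}=0$. We choose the upper probes so that

$$\nu_{M_{j-1}}<c(1-\kappa_j)<\nu_{M_j}\qquad(1\le j\le r).$$

Since every $\nu_M<c/2$, this does give $\kappa_j\in(\frac12,1)$.

Now fix a multiple $R\ge R_1$ of $R_0$ so large that Lemma 5 applies, in every menu, to $\kappa=0$ and to every $\kappa_j$. In the reference solution for $M_\ell$, upper probe $j$ switches on exactly when $j\le\ell$. The lower probes and the function $y^\circ_0$ stay negative.

### 7.2 The Fractional Volumes

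**Proposition 4.** *There are numbers $\lambda_{M,j}\ge0$ for $1\le j\le r$ and $\sigma_{M,i}>0$ for $i\in M$, independent of the $b_{ij}$, with the following properties. First, $\lambda_{M_\ell,j}>0$ if and only if $j\le\ell$. Second,*

$$\lim_{K\to\infty}\mathcal F(i\mid M)=\mathbb P\Big(i=\arg\max_{l\in M}\,(\mu_{M,l}+\sigma_{M,l}\,g_l)\Big),\qquad\mu_{M,l}=\sum_{j=1}^r\lambda_{M,j}b_{lj},$$

*where the $g_l$ are independent standard Gaussians.*

*Proof.* **Step 1: Removing the sources.** Choose $T$ so that, from time $T$ on, the reference solution has $S>1$ and all relays strictly negative.

Solve the star system from the random initial values (9). It is a Lipschitz system of fixed dimension, so this solution converges to $y^\circ$ uniformly on $[0,T]$, in probability. Next drive each source by the resulting signal $v$. The sources all converge uniformly to $y^\circ_0$, which is negative on $[0,T]$.

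With probability tending to 1, then, no source is active on $[0,T]$, and we have constructed the true solution on $G_M$. Also with probability tending to 1, no lower probe is active on $[0,T]$ and the state at $T$ is committed. We work on this event, where it remains to compare the sinks at time $T$.

**Step 2: Comparing two options.** Fix $i,l\in M$ and pair their relays and sinks by role. Let $y_{ij}$ be the input of the neuron with role $j$ in option $i$, and write $j=\mathrm s$ for the sink. Put

$$D_j=y_{ij}-y_{lj},\qquad\chi_j=\int_0^1\mathbf 1[y_{lj}+zD_j>0]\,dz.$$

Then $[y_{ij}]_+-[y_{lj}]_+=\chi_jD_j$. The shared signal cancels from (2), leaving

$$D_j'=(q\chi_j-1)D_j\quad(j\ne\mathrm s),\qquad D_{\rm s}'=(q\chi_{\rm s}-1)D_{\rm s}+c\sum_{j\ne\rm s}\chi_jD_j.$$

Hence $D_{\rm s}(T)=\sum_j\Lambda_jD_j(0)$, where $\Lambda_{\rm s}=\exp\int_0^T(q\chi_{\rm s}-1)$ and, for a relay $j$,

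$$\Lambda_j=c\int_0^T\chi_j(t)\exp\Big(\int_0^t(q\chi_j-1)+\int_t^T(q\chi_{\rm s}-1)\Big)dt.$$

For lower probes $\Lambda_j$ is exactly zero, so their offsets of order $K^{2/3}$ have no effect.

Every coordinate of $y^\circ$ is nonzero at almost every time. For a relay, the derivative at a zero equals $v^\circ$, which vanishes only at $t^*$. The reference sinks are equal to one another and, by comparison, at least as large as every relay. They are therefore positive for $t>0$, since $S>0$.

By dominated convergence, each $\Lambda_j$ tends in probability to the constant $\lambda_j\ge0$ obtained by replacing each $\chi$ with the indicator that the corresponding reference neuron is active. We have $\lambda_{\rm s}=e^{\delta T}$. For a relay, $\lambda_j>0$ exactly when it switches on in the reference solution. Taking $\lambda_{M,j}=\lambda_j$ for the upper probes gives the first property.

**Step 3: The Gaussian limit.** Let $I_{ij}$ be the set of block sources feeding the neuron $(i,j)$. For the sink, the main relays and the upper probes,

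$$a_{ij}=\frac\gamma2\Big(\kappa_jK+b_{ij}\sqrt K+\sum_{z\in I_{ij}}(2\xi_z-1)\Big)+O(1),$$

where we read $\kappa_j=1$ and $b_{ij}=0$ for the sink and the main relays. By (9), $D_j(0)=q(a_{ij}-a_{lj})/(|\xi|-a^*)$. The differences $a_{ij}-a_{lj}$ are $O(\sqrt K)$ in probability. Therefore

$$\frac{2(|\xi|-a^*)}{c\sqrt K}\,D_{\rm s}(T)-(\Gamma_i-\Gamma_l)\to0\quad\text{in probability},$$

where

$$\Gamma_i=\mu_{M,i}+\frac1{\sqrt K}\sum_j\lambda_j\sum_{z\in I_{ij}}(2\xi_z-1).$$

The $\Gamma_i$ are independent, because different options have different sources. Grouped by source, the random part of $\Gamma_i$ is a sum of independent centered terms of size $O(K^{-1/2})$. Its variance is

$$\frac1{3K}\sum_{j,j'}\lambda_j\lambda_{j'}|I_{ij}\cap I_{ij'}|.$$

This converges to a limit $\sigma_{M,i}^2\ge\lambda_{\rm s}^2/3$ that does not depend on the $b_{ij}$. The central limit theorem now gives the second property, since the limiting Gaussian vector almost surely has a unique largest entry. ∎

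The last ingredient is the well-known inversion of choice probabilities [14, 15]. We include the usual convexity argument.

**Lemma 6.** *Let $\sigma_i>0$ for $i\in M$, and let $\pi$ be a strictly positive probability vector on $M$. There is $\mu\in\mathbb R^M$ such that $\mathbb P(i=\arg\max_l(\mu_l+\sigma_lg_l))=\pi_i$ for all $i$.*

*Proof.* The function $\mu\mapsto\mathbb E\max_l(\mu_l+\sigma_lg_l)-\sum_l\pi_l\mu_l$ is continuously differentiable and is unchanged when a constant is added to all the $\mu_l$. It is at least $(\min_l\pi_l)(\max_l\mu_l-\min_l\mu_l)$, so it attains its minimum. The vanishing of its gradient there is the required identity. ∎

### 7.3 Proof of Theorem 1

We have already chosen the $\nu_i$, the $\kappa_j$, the $b_{ij}$ with $j>r$, and $R$. It remains to choose the $b_{ij}$ of the upper probes, and then $K$.

Replace $P$ by a strictly positive rule within $\eta/2$ of it. For each menu, Lemma 6 gives means $\mu_{M,i}$ that produce this rule with the standard deviations $\sigma_{M,i}$. Set $\mu_{M,i}=0$ for $i\notin M$. The matrix $(\lambda_{M_\ell,j})$ is triangular with positive diagonal. So for each $i$ we can solve

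$$\sum_{j=1}^r\lambda_{M,j}b_{ij}=\mu_{M,i}\qquad\text{for all menus }M.$$

Now take $K$ large. Part 1 follows from Proposition 4. Part 2 and the statement about path polynomials follow from (4) and Corollary 1.

For $0<\alpha\le1$, the parameters $(\alpha\varepsilon,\alpha\delta,\theta)$ are legal and have the same ratio $\beta$. Proposition 3 therefore gives the selection claimed in part 3. Finally, as $\alpha\to0$, the matrix $W$ tends to the invertible matrix $I-\mathbf 1\mathbf 1^T$, and the balanced state tends to $\theta\mathbf 1/(n-1)>0$. So every $G_M$ gives a balanced CTLN for small $\alpha$. ∎

**Remark.** When the $E_i$ are distinct, the filtered in-degree predictor of [1, Algorithm 2] returns the option with the largest $E_i$. Since $C$ is arbitrary, that predictor can be made wrong on every menu at once. When the $E_i$ are equal, all sinks have the same localized path polynomial. These polynomials alone therefore cannot determine the decision.

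## 8 Conclusions and Open Questions

The three notions of bias make sharply different predictions about menus of disconnected options. Near the saddle point, each option has a fixed value, its in-degree, and no decoy can help it. The full basins and the balanced state trajectory can depend on the menu in an arbitrary way, through a single shared inhibitory signal. Under those two notions, an observed menu effect does not imply any edge between the options involved.

### Open Questions

**Question 1:** Does part 1 of Theorem 1 hold for balanced networks? Our graphs are not balanced at the parameters where their volumes are controlled, because $\gamma K>1$ there.

**Question 2:** Which stochastic choice rules are limits of fractional volumes for options of maximum path length 1? Proposition 1 settles only the corresponding question for H3.

**Question 3:** Does Theorem 1 hold when every option is a tree? Our construction lets relays share sources, which is how it varies the size of an option without changing the inputs to its sink.

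## Bibliography

[1] S. S. Sadiq (2025) *Modeling Bias in Decision-Making Attractor Networks*, Ph.D. thesis, Pennsylvania State University, arXiv:2508.07471.

[2] J. Huber, J. Payne, and C. Puto (1982) "Adding asymmetrically dominated alternatives: Violations of regularity and the similarity hypothesis," *Journal of Consumer Research* 9, 90–98.

[3] C. Curto and K. Morrison (2023) "Graph rules for recurrent neural network dynamics," *Notices of the AMS* 70, 536–551.

[4] C. Lienkaemper (2022) *Combinatorial Geometry of Neural Codes, Neural Data Analysis, and Neural Networks*, Ph.D. thesis, Pennsylvania State University, arXiv:2209.07583.

[5] R. Roe, J. Busemeyer, and J. Townsend (2001) "Multialternative decision field theory: A dynamic connectionist model of decision making," *Psychological Review* 108, 370–392.

[6] J. Kruis, G. Maris, M. Marsman, D. Molenaar, M. Bolsinova, and H. van der Maas (2019) "The physics of (ir)rational choice," arXiv:1904.08975.

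[7] R. Webb, P. Glimcher, and K. Louie (2021) "The normalization of consumer valuations: Context-dependent preferences from neurobiological constraints," *Management Science* 67, 93–125.

[8] K. Steverson, A. Brandenburger, and P. Glimcher (2019) "Choice-theoretic foundations of the divisive normalization model," *Journal of Economic Behavior & Organization* 164, 148–165.

[9] J. Xiao and H. Jia (2026) "Consideration circuits: Depth separation and universality beyond a single softmax," arXiv:2610.04143.

[10] D. McGarvey (1953) "A theorem on the construction of voting paradoxes," *Econometrica* 21, 608–610.

[11] D. Saari (1989) "A dictionary for voting paradoxes," *Journal of Economic Theory* 48, 443–475.

[12] K. Miller and F. Fumarola (2012) "Mathematical equivalence of two common forms of firing rate models of neural networks," *Neural Computation* 24, 25–31.

[13] H. Block and J. Marschak (1960) "Random orderings and stochastic theories of responses," in *Contributions to Probability and Statistics*, Stanford University Press, 97–132.

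[14] V. J. Hotz and R. Miller (1993) "Conditional choice probabilities and the estimation of dynamic models," *Review of Economic Studies* 60, 497–529.

[15] J. Hofbauer and W. Sandholm (2002) "On the global convergence of stochastic fictitious play," *Econometrica* 70, 2265–2294.
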